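\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bo}{{\boldsymbol 0}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{An elementary approach to integer sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse integer signals can be recovered exactly from noisy measurements taken with an integer matrix whose maximal minors are all nonzero. Fukshansky, Needell and Sudakov showed that, for large $m$, such a matrix with $m$ rows can have $1.2938\,m$ columns if its entries lie in $\{-1,0,1\}$, and $\Omega(\sqrt{k}\,m)$ columns, but no more than $O(k^2m)$, if its entries are bounded by $k$. Their existence proof rests on deep singularity estimates of Bourgain, Vu and Wood. We give a short, self-contained proof of the whole theorem by counting kernel vectors modulo powers of two. The same argument yields $(k+1)m/3$ columns, uniformly for $k<m^2$.
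\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing is concerned with recovering a signal $\bx\in\RR^d$ with few nonzero coordinates from $m<d$ noisy measurements $A\bx+\be$; see \cite{FR}. When both $A$ and $\bx$ are integral, there is a simple guarantee of exact recovery. Suppose that any $m$ columns of $A$ are linearly independent. Then distinct signals with at most $m/2$ nonzero coordinates are sent to distinct points of $\ZZ^m$, and noise of Euclidean norm below $1/2$ cannot confuse them. One therefore wants such matrices with many columns and small entries.

Fukshansky, Needell and Sudakov \cite{FNS} obtained them by taking $A$ at random and applying a union bound to its maximal minors. The difficulty lies in the probability that one minor vanishes, for which they quote two estimates of Bourgain, Vu and Wood \cite{BVW}. This probability is at most $(1/2+o(1))^m$ for independent entries equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$, and at most $(1/\sqrt{2k}+o(1))^m$ for entries uniform on $\{-k,\dots,k\}$. The proofs extend the method of Tao and Vu \cite{TV} and depend on Freiman-type structure theorems.

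Sharper singularity estimates have since been found by Tikhomirov \cite{Tik}, by Jain, Sah and Sawhney \cite{JSS}, and by Hu, Song and Wu \cite{HSW}. For fixed $k$ and $m\to\infty$, the last two papers lead to matrices with order $km$ columns, with better constants than ours, but they require a substantial geometric and analytic apparatus. Other proofs of exponential bounds, such as \cite{KKS,HKS}, do not reach the base $1/2$ behind the constant $1.2938$, and the bound $k^{-cm}$ of Karingula and Lovett \cite{KL} has an unspecified exponent. The upper bound on the number of columns was improved for large $k$ by Konyagin \cite{Kon}, and then by Konyagin and Sudakov \cite{KS} to $O(k\sqrt{\log k}\,m)$ for $m\geq\log k$.

In this paper we prove the main theorem of \cite{FNS} without using any theorem on random matrices, any structure theorem or any Littlewood--Offord inequality. The probabilistic part needs only linear algebra, Markov's inequality and the orthogonality of characters of a cyclic group.

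\section{Problem formulation and main result}

For a matrix $A=(a_{ij})$ put $|A|=\max|a_{ij}|$. Write $\ZZ^d_s$ for the set of vectors in $\ZZ^d$ with at most $s$ nonzero coordinates, and $\|\cdot\|$ for the Euclidean norm.

\begin{prob}
Given $m$ and $k$, for which $d>m$ is there an $m\times d$ integer matrix $A$ with $|A|=k$ and
\begin{equation}\label{sensing}
\|A\bx\|\geq1\quad\text{for all nonzero }\bx\in\ZZ^d_s,\ 0<s\leq m\,?
\end{equation}
\end{prob}

Nonzero integer vectors have norm at least $1$, and linearly dependent integer vectors satisfy a relation with integer coefficients. So \eqref{sensing} holds exactly when all $m\times m$ minors of $A$ are nonzero. The following statement contains Theorem~2.2 of \cite{FNS}.

\begin{thm}\label{main}
There is an absolute constant $m_0$ such that for all integers $m\geq m_0$ and $k\geq1$ some $m\times d$ integer matrix $A$ satisfies \eqref{sensing} with
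\begin{equation}\label{lower}
|A|=k\quad\text{and}\quad d\geq\max\left\{1.2938,\ \tfrac23\sqrt{k}\right\}m.
\end{equation}
If $k<m^2$, we may also require $d\geq(k+1)m/3$. Conversely, for all $m\geq2$ and $k\geq1$, every $m\times d$ integer matrix with $|A|=k$ that satisfies \eqref{sensing} has
\begin{equation}\label{upper}
d\leq(2k^2+2)(m-1).
\end{equation}
\end{thm}

\begin{rem}
Smaller values of $d$ are obtained by deleting columns. The bound $d=\Omega(\sqrt{k}\,m)$ also holds for $m<m_0$. Indeed, our construction for $k\geq m^2$ works for every $m$, and for $k<m^2<m_0^2$ it suffices to append a column of $k$'s to $k$ times the identity matrix.
\end{rem}

In Section~\ref{random} we estimate the probability that a random $m\times m$ matrix is singular. A singular integer matrix has many kernel vectors modulo any large $Q$. This is unlikely if each of them is annihilated by a random row with probability about $1/Q$. We isolate a small set of \emph{bad} vectors that can spoil this estimate, and look at the least power of two $N$ modulo which the kernel contains a bad vector. By minimality, that vector behaves well modulo $N/2$, so a row annihilates it with probability at most $3/N$. A union bound then disposes of the bad vectors. In Section~\ref{integer} we deduce Theorem~\ref{main}.

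Several ideas in Section~\ref{random} are borrowed. Sorting kernel vectors by the scale at which they become structured comes from Rudelson and Vershynin \cite{RV} and Tikhomirov \cite{Tik}; the latter, which also counts such vectors by choosing them at random, is the closest model for our argument. High moments over a random coefficient vector are used in \cite{HSW}. The Fourier comparison of a random sum with a sparser one is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, building on Hal\'asz \cite{Hal}. Bounding singularity by the expected size of a modular kernel appears, for instance, in \cite{Fer}. Our simplification comes from two choices. Nested moduli remove the need for nets and rounding, and entries with a nonnegative Fourier transform reduce the comparison to deleting one block of coordinates.

\section{A random square matrix}\label{random}

Throughout this section $h=k+1$ satisfies $2\leq h\leq m^2$, and $m$ exceeds a suitable absolute constant. All asymptotic notation refers to $m\to\infty$ and is uniform in $h$. Our entries are independent copies of
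$$\xi=U-U',\qquad U,U'\text{ independent and uniform on }\{0,\dots,k\}.$$
Conditioning on $U'$ shows that $\xi$ takes each value with probability at most $1/h$, and has each parity with probability at most $\lceil h/2\rceil/h\leq2/3$. Let $\TT=\RR/\ZZ$, and call $t\in\TT$ \emph{large} if its distance from $0$ is at least $1/(20h)$.

\begin{lem}\label{fourier}
The function $\varphi(t)=\EE\,e^{2\pi\mathrm{i}\xi t}$ takes values in $[0,1]$. If $t$ is large, then $\varphi(t)\leq e^{-c}$, where $c=1/1600$.
\end{lem}

\begin{proof}
The first claim follows from $\varphi(t)=|\EE\,e^{2\pi\mathrm{i}Ut}|^2$. Let $1/(20h)\leq|t|\leq1/2$. If $|t|\geq2/(3h)$, summing the geometric series gives $\varphi(t)\leq(h\sin\pi t)^{-2}\leq(2ht)^{-2}\leq9/16$. Otherwise $|\xi t|\leq2/3$, so $|\sin\pi\xi t|\geq|\xi t|$. Since $\EE\,\xi^2=(h^2-1)/6\geq h^2/8$, we get
\[
1-\varphi(t)=2\,\EE\sin^2(\pi\xi t)\geq h^2t^2/4\geq c.\qedhere
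\]
\end{proof}

We will use an observation of Odlyzko \cite{Odl}. Suppose that the coordinates of $\bY\in\RR^n$ are independent and take each value with probability at most $p$. Then
\begin{equation}\label{odl}
\PP(\bY\in V)\leq p^r\quad\text{for every affine subspace }V\text{ of codimension }r,
\end{equation}
because on $V$ some $r$ coordinates are functions of the others.

Set
$$b=\lceil m^{3/4}\rceil,\qquad T=\exp(m^{1/3}),$$
and let $Q$ be the largest power of two not exceeding $h^{m-2b}$. Partition $\{1,\dots,m\}$ into $L\leq2m^{1/4}$ \emph{blocks} of size at most $b$. The letter $N$ always denotes one of $2,4,8,\dots,Q$, and $W_N$ is the set of points of order exactly $N$ in the group $\TT^m$. These are the points $\bv/N$ for which $\bv\in\{0,\dots,N-1\}^m$ has an odd coordinate. For $\bw\in\TT^m$ and a block $J$, define
$$\rho(\bw)=\PP\Big(\sum_{i=1}^m\xi_iw_i=0\text{ in }\TT\Big),\qquad
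\rho_J(\bw)=\PP\Big(\sum_{i\notin J}\xi_iw_i=0\text{ in }\TT\Big),$$
where the $\xi_i$ are independent copies of $\xi$. A point $\bw\in W_N$ is called
\begin{itemize}
\item \emph{short} if at most $b$ of its coordinates are large;
\item \emph{heavy} if $\rho_J(\bw)>T/N$ for some block $J$;
\item \emph{bad} if it is short or heavy.
\end{itemize}
We first show that only bad points can make $\rho$ much bigger than $1/N$.

\begin{lem}\label{good}
If $\bw\in W_N$ and no nonzero multiple of $\bw$ is bad, then $\rho(\bw)\leq(1+1/m)/N$.
\end{lem}

\begin{proof}
By orthogonality of characters,
$$N\rho(\bw)=\sum_{j=0}^{N-1}\prod_{i=1}^m\varphi(jw_i),\qquad
N\rho_J(\bw)=\sum_{j=0}^{N-1}\prod_{i\notin J}\varphi(jw_i).$$
For $0<j<N$ the point $j\bw$ is not short, so some block contains at least $b/L\geq\sqrt m/2$ of its large coordinates. By Lemma~\ref{fourier}, all the products above are nonnegative and
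$$\prod_{i=1}^m\varphi(jw_i)\leq e^{-c\sqrt m/2}\sum_J\prod_{i\notin J}\varphi(jw_i).$$
Sum over $j$ and use that $\bw$ is not heavy:
\[
N\rho(\bw)\leq1+e^{-c\sqrt m/2}\sum_JN\rho_J(\bw)\leq1+LTe^{-c\sqrt m/2}\leq1+1/m.\qedhere
\]
\end{proof}

Next we count the bad points.

\begin{lem}\label{count}
If $N>20h$, then $W_N$ contains at most $(N/(6h))^m$ bad points.
\end{lem}

\begin{proof}
At most $1+2N/(20h)\leq3N/(20h)$ multiples of $1/N$ in $\TT$ fail to be large. Choosing $b$ positions that include all the large coordinates, we see that the number of short points is at most
\begin{equation}\label{short}
m^bN^b\Big(\frac{3N}{20h}\Big)^{m-b}=\Big(\frac{20hm}{3}\Big)^b\Big(\frac9{10}\Big)^m\Big(\frac N{6h}\Big)^m\leq\frac12\Big(\frac N{6h}\Big)^m.
\end{equation}

For the heavy points, fix a block $J$. Let $\bv$ be uniform on $\{0,\dots,N-1\}^m$, and let $\bv'$ consist of its coordinates outside $J$. Independently of $\bv$, let $B$ be a $b\times(m-|J|)$ matrix of independent copies of $\xi$. Then
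$$\EE\big[\rho_J(\bv/N)^b\big]=\PP(B\bv'\equiv\bo\bmod N).$$
Condition on $B$, let $r$ be its rank over $\RR$, and select $r$ linearly independent rows. The inner product of a row with $\bv'$ lies in the interval $(-mkN,mkN)$, which contains fewer than $2mk$ multiples of $N$. So the congruence confines $\bv'$ to at most $(2mk)^r$ affine subspaces of codimension $r$. By \eqref{odl}, its conditional probability is at most $z^r$, where $z=2mk/N$.

Now reveal the rows of $B$ one at a time. The span of the earlier rows always has codimension at least $m-2b$. By \eqref{odl}, the next row fails to increase the rank with conditional probability at most $h^{2b-m}\leq1/N$. Each row therefore multiplies the expectation of $z^{\rk}$ by at most $z+1/N$, and
$$\EE\big[\rho_J(\bv/N)^b\big]\leq\EE\,z^{\rk B}\leq(z+1/N)^b\leq(2mh/N)^b.$$
By Markov's inequality and a sum over the blocks, there are at most $L(2mh/T)^bN^m$ heavy points. This is at most $\frac12(N/(6h))^m$, since $T^b\geq\exp(m^{13/12})$ whereas $2L(2mh)^b(6h)^m=\exp(O(m\log m))$. Adding \eqref{short} completes the proof.
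\end{proof}

These two lemmas give the singularity estimate that we need.

\begin{prop}\label{singular}
Let $M$ be an $m\times m$ matrix of independent copies of $\xi$, and let $\mathcal E$ be the event that every $b$ columns of $M$ are linearly independent modulo $2$. Then
$$\PP(\mathcal E\text{ holds and }\det M=0)\leq13\,h^{2b-m}.$$
\end{prop}

\begin{proof}
Consider the group $K=\{\bw\in\TT^m:M\bw=\bo\}$. A fixed point $\bw$ belongs to $K$ with probability $\rho(\bw)^m$. Suppose that $\mathcal E$ holds and $\det M=0$.

\emph{Case 1: $K$ contains a bad point.} Let $\bw=\bv/N\in W_N$ be a bad point of $K$ of least order. We claim that $N>20h$. Otherwise $T/N>1$, so $\bw$ is not heavy and must be short. Moreover, all its nonzero coordinates are large, so there are at most $b$ of them. Then $\bv\bmod2$ is a nontrivial relation among at most $b$ columns of $M$, contrary to $\mathcal E$.

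The nonzero multiples of $2\bw\in W_{N/2}$ lie in $K$ and have order less than $N$, so none of them is bad. Lemma~\ref{good} gives
$$\rho(\bw)\leq\rho(2\bw)\leq3/N.$$
Thus, for some $N>20h$, the group $K$ meets the deterministic set $\{\bw\in W_N:\bw\text{ is bad},\ \rho(\bw)\leq3/N\}$. By Lemma~\ref{count}, the probability of this is at most
$$\sum_N\Big(\frac N{6h}\Big)^m\Big(\frac3N\Big)^m\leq(\log_2Q)\,(2h)^{-m}\leq h^{-m}.$$

\emph{Case 2: $K$ contains no bad point.} Take $\bv\in\ZZ^m$ with $M\bv=\bo$ whose coordinates have greatest common divisor $1$. The points $j\bv/Q$, for odd $j$ with $0<j<Q$, are $Q/2$ distinct elements of $K\cap W_Q$. By Lemma~\ref{good}, they all lie in the deterministic set
$$G=\{\bw\in W_Q:\rho(\bw)\leq(1+1/m)/Q\}.$$
But $|G|\leq Q^m$, so $\EE\,|K\cap G|\leq(1+1/m)^m<3$. By Markov's inequality, this case has probability at most $6/Q\leq12\,h^{2b-m}$.
\end{proof}

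\begin{rem}
For $k=1$ each parity of $\xi$ has probability $1/2$, so $\mathcal E$ fails with probability at most $m^b2^{-m}$. Proposition~\ref{singular} then gives $\PP(\det M=0)\leq(1/2+o(1))^m$, which is the first of the two estimates of \cite{BVW} quoted in the introduction.
\end{rem}

\section{An integer sensing matrix}\label{integer}

We now pass from square to rectangular matrices. The union bound over minors and the pigeonhole argument for \eqref{upper} follow \cite{FNS}. The Vandermonde construction for large $k$ is, up to scaling, the one in \cite{KS}.

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $k<m^2$, and keep the notation of Section~\ref{random}. Put $\gamma=\max\{1.2938,\,h/3\}$ and $d=\lceil\gamma m\rceil$. Since $h=k+1\geq2\sqrt k$, this $d$ is as large as required. Let $A$ be an $m\times d$ matrix of independent copies of $\xi$. There are at most $d^b$ nonempty sets of at most $b$ columns, and each sums to zero modulo $2$ with probability at most $(2/3)^m$. If none does, then $\mathcal E$ holds for every $m\times m$ submatrix. By Proposition~\ref{singular}, the probability that some maximal minor of $A$ vanishes is therefore at most
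\begin{equation}\label{union}
d^b\Big(\frac23\Big)^m+13\,h^{2b}\binom dm h^{-m}.
\end{equation}
Both $d^b$ and $h^{2b}$ are $e^{o(m)}$. If $h\geq4$, then $\gamma=h/3$ and
$$\binom dmh^{-m}\leq\Big(\frac{ed}{hm}\Big)^m=\Big(\frac e3+o(1)\Big)^m.$$
If $h\in\{2,3\}$, then $\gamma=1.2938$, and Stirling's formula gives
$$\binom dm^{1/m}\longrightarrow\frac{\gamma^\gamma}{(\gamma-1)^{\gamma-1}}=1.99995\ldots<h.$$
So \eqref{union} tends to $0$, uniformly in $k$. Each entry equals $\pm k$ with probability $2/h^2$, and there are $md\geq h^2/3$ entries, so $\PP(|A|<k)\leq e^{-2/3}$. Hence, with positive probability, $A$ satisfies \eqref{sensing} and $|A|=k$.

Next suppose that $k\geq m^2$. Bertrand's postulate provides a prime $d$ with $k<d\leq2k$. For $1\leq i\leq m$ and $1\leq j\leq d$ choose integers
$$a_{ij}\equiv kj^{i-1}\pmod d,\qquad|a_{ij}|\leq k,\qquad a_{1j}=k.$$
Modulo $d$, every maximal minor is $k^m$ times a Vandermonde determinant with distinct nodes, and so it is nonzero. Since $d>k\geq\sqrt k\,m$ and $\sqrt k\geq m\geq2$, we again have \eqref{lower}.

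It remains to prove \eqref{upper}. The integer points of $[-k,k]^2$ are covered by at most $2k^2+2$ lines through the origin: the two axes, and one line for each of the $2k^2$ pairs $\pm(x,y)$ with $xy\neq0$. The preimages of these lines under the projection of $\RR^m$ onto its first two coordinates are linear hyperplanes that cover the columns of $A$. By \eqref{sensing}, each of them contains at most $m-1$ columns.
\end{proof}

The constant $m_0$ in this proof is effective but very large, and for $k<m^2$ the matrices are not explicit. Explicit constructions are asked for in \cite{FNS}, where a $3\times6$ matrix with $|A|=1$ is exhibited. We close by noting that the same ratio is attained for infinitely many $m$. The factorization below is standard in the study of determinants of Legendre symbols; see, for instance, \cite{Wu}.

\begin{example}
Suppose that $p=2m-1$ is prime. Let $A$ be the matrix of Legendre symbols $\big(\frac{i+j}{p}\big)$, for $0\leq i<m$ and $0\leq j<p$, with a column of ones appended. Euler's criterion gives
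$$\Big(\frac{i+j}p\Big)\equiv(i+j)^{m-1}=\sum_{r=0}^{m-1}\binom{m-1}{r}i^{m-1-r}j^r\pmod p.$$
Hence $A\equiv CV\pmod p$, where $C=\big(\binom{m-1}{r}i^{m-1-r}\big)_{0\leq i,r<m}$ and the columns of $V$ are the vectors $(1,j,\dots,j^{m-1})^\top$ together with $(0,\dots,0,1)^\top$. Up to nonzero factors, $\det C$ and all maximal minors of $V$ are Vandermonde determinants with distinct nodes modulo $p$. So $A$ satisfies \eqref{sensing} with $|A|=1$ and $d=2m$.
\end{example}

\end{document}
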